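\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\bag}{\hat f_n^{\textsc{bag}}}

\begin{document}

\title{Bagging over Evenly Spaced Resample Sizes Matches the Best Convex Combination of Nested Projection Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagging does not improve a linear density estimator with a fixed bandwidth, and cross-validation on a bootstrap sample is distorted by ties. We show that this distortion becomes useful when the $B$ bootstrap samples have evenly spaced sizes between $0$ and $n$. Take a bounded density and a nested family of projection estimators satisfying a regularity condition, such as dyadic histograms, trigonometric series or Fourier kernel estimators. For $2\le B\le n/4$, the plain average of the cross-validated estimators has mean integrated squared error at most
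$R_n+C\{(nR_n)^{1/3}/n+R_n^2+(R_n/B+1/n)\log B\}$,
where $R_n$ is the risk of the best convex combination of the family. With the Fourier kernel and $B\to\infty$, it attains Pinsker's constant on every univariate Sobolev class of smoothness above $1/2$. For trigonometric series, no estimator improves the order of the cube root term, in a local minimax sense. For the Fourier kernel and a polynomially decaying bias, we also find the limiting risk of other choices of sizes, with sampling fractions bounded away from $0$ and $1$. Among these, neither a single size nor sampling without replacement reaches $R_n$.\\
\textbf{keywords}: density estimation, bagging, cross-validation, convex aggregation, oracle inequality, Pinsker's constant.
\end{abstract}

\section{Introduction}

A nonparametric density estimator comes as a family indexed by a smoothing parameter. Given $n$ observations, the usual practice is to keep one member of the family, often chosen by least squares cross-validation \cite{Rudemo}. Such a choice is asymptotically as good as the best single member \cite{Stone}. It need not be as good as a weighted average of several members, which can have a mean integrated squared error (MISE) smaller by a fixed proportion \cite{PengYang}.

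Ensemble methods form averages in two ways. Stacking \cite{SmythWolpert} and convex aggregation \cite{RT} estimate the weights by solving an optimization problem. Bagging \cite{Breiman} estimates no weights: it runs one procedure on several bootstrap samples and takes the mean. Its benefit is usually attributed to the stabilization of an unstable procedure \cite{BY}, which gives no reason to expect optimal weights.

Bourel and Cugliari \cite{BC} ask whether bagging can improve the classical density estimators. Their algorithm recomputes the bandwidth by cross-validation on each bootstrap sample. Their consistency theorem treats the bandwidth as deterministic, and in that case the bagged estimator is the original one plus simulation noise. Their experiments, which do use cross-validation, are mixed. In particular the bagged histogram is usually much worse than a single histogram. A bootstrap sample contains ties, and ties are known to push cross-validation towards undersmoothing \cite[Section 3.4.3]{Silverman}.

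Other combinations of resampling and cross-validation avoid ties by using subsamples. Averaging the selected bandwidths makes them less variable, but still produces a single member of the family \cite{HR,BU}. Aggregated hold-out averages the selected estimators, and its oracle inequalities compare it with the best single member \cite{MAL}. Closest to our question, Maillard \cite{Maillard} shows that for trigonometric density estimators it can beat that member, under conditions on the Fourier coefficients.

The best convex combination of nested projection estimators has so far been reached by methods designed for the purpose. In density estimation, blockwise shrinkage \cite{Efromovich,Rigollet} reaches it with a relative remainder that vanishes logarithmically. In sequence and regression models one can minimize an unbiased risk estimate over the weights \cite{BD,Hansen,CKT}; the remainder in \cite{BD} is of square root type.

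In this work we change one thing in the algorithm of \cite{BC}: the $b$-th of the $B$ bootstrap samples has size about $(b-1/2)n/B$ instead of $n$. Cross-validation is applied as it stands, ties included. We prove the following.
\begin{itemize}
\item For a bounded density and a nested family of projection estimators satisfying condition (H) below, the MISE of the bagged estimator exceeds the risk $R_n$ of the best convex combination by at most an explicit remainder (Theorem \ref{main}). With $B=\lfloor n/4\rfloor$ and $R_n\le n^{-2/5}$, the remainder is $O(\{(nR_n)^{1/3}+\log n\}/n)$. With the Fourier kernel this gives exact adaptive minimaxity on univariate Sobolev classes of smoothness above $1/2$ (Corollary \ref{kernel}).
\item For trigonometric series the exponent $1/3$ cannot be lowered by any estimator (Theorem \ref{lower}). The lower bound is proved with $nR_n$ at most a fixed, arbitrarily large number.
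\item For the Fourier kernel, a polynomially decaying bias and sampling fractions bounded away from $0$ and $1$, the relative excess risk of another choice of sizes converges to a weighted Cram\'er--von Mises distance from the uniform law (Theorem \ref{other}).
\end{itemize}
Some ingredients have precedents. The resample size acts as a penalty in Shao's bootstrap model selection \cite{Shao}, and progressive mixtures average over sample sizes for a different purpose \cite{Yang}. We know of no earlier result in which bagging attains the convex oracle or Pinsker's constant, nor of a cube root remainder for this oracle by any method.

Section \ref{sec:est} describes the base estimators and their best convex combination. Section \ref{sec:bag} gives the algorithm and proves the oracle inequality. Section \ref{sec:quality} draws its consequences and proves the two converse results, and Section \ref{sec:concl} concludes. A moment lemma is proved in the appendix.

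\section{Some projection density estimators}\label{sec:est}

Let $\mathcal L=\{X_1,\dots,X_n\}$ be an independent sample from a density $f$ with respect to a measure $\mu$. Norms and scalar products without subscript are those of $L^2(\mu)$. Let $S_0\subset S_1\subset\cdots$ be spaces of functions, closed in $L^2(\mu)$, with reproducing kernels $K_k$ and orthogonal projections $\Pi_k$. The $k$-th projection estimator is
\[
\hat f_k=\frac1n\sum_{i=1}^nK_k(X_i,\cdot).
\]
We assume throughout that there are $A\ge1$ and numbers $0\le D_0<D_1<\cdots$, with $D_0\le1$ and $D_k\to\infty$, such that for all $x$ and $k$
\begin{equation}\tag{H}
f(x)\le A,\qquad K_0(x,x)\le A,\qquad
\frac1A\le\frac{K_{k+1}(x,x)-K_k(x,x)}{D_{k+1}-D_k}\le A .
\end{equation}
The letter $C$ denotes constants that depend only on $A$. The algorithm will not use $A$. Each of the three base estimators of \cite{BC} has a version that satisfies (H) for bounded $f$.

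\begin{itemize}
\item \emph{Histogram.} $S_k$ consists of the functions in $L^2(\R^d)$ that are constant on dyadic cubes of side $2^{-k}$. Here $K_k(x,x)=D_k=2^{kd}$.

\item \emph{Least squares frequency polygon.} $S_k$ consists of the continuous piecewise linear functions in $L^2(\R)$ with knots in $2^{-k}\mathbb Z$, and $D_k=2^k$. The inverse Gram matrix of the unit hat functions has entries $\sqrt3(\sqrt3-2)^{|i-j|}$. Hence $K_k(x,x)=2^k\sqrt3\{1-\gamma u(1-u)\}$, where $\gamma=6-2\sqrt3$ and $u$ is the distance from $2^kx$ to $\mathbb Z$. The ratio in (H) equals $\sqrt3(1-3\gamma u+7\gamma u^2)$, which lies in $[1/4,4]$.

\item \emph{Fourier kernel estimator.} $S_k$ consists of the functions in $L^2(\R^d)$ whose Fourier transform $\int g(x)e^{-2\pi i\omega\cdot x}dx$ vanishes outside the centered ball $E_k$ of volume $k$. Here $K_k(x,x)=D_k=k$. For $d=1$ this is the sinc kernel with bandwidth $1/k$. Its periodic counterpart is the \emph{trigonometric series estimator} of degree $k$ on $[0,1]$, with $K_k(x,x)=D_k=2k+1$.
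\end{itemize}

Put
\[
f_k=\Pi_kf,\qquad \psi_k(x)=K_k(x,\cdot)-f_k,\qquad
\beta_k=\|f-f_k\|^2,\qquad v_k=\E\|\psi_k(X_1)\|^2 .
\]
Then $\E\psi_k(X_1)=0$ and $\Pi_l\psi_k(x)=\psi_l(x)$ for $l\le k$. The sequence $\beta_k$ is nonincreasing and $v_k$ is nondecreasing. Since $\|f\|^2\le A$ and $v_k=\E K_k(X_1,X_1)-\|f_k\|^2$,
\begin{equation}\label{size}
\beta_k\le A,\qquad v_0\le A,\qquad D_k/A-2A\le v_k\le A(1+D_k).
\end{equation}
Nesting gives
\begin{equation}\label{gram}
\E\langle\hat f_k-f,\hat f_l-f\rangle=\beta_{k\vee l}+v_{k\wedge l}/n .
\end{equation}

We write $\MISE(\tilde f)=\E\|\tilde f-f\|^2$. Our benchmark is
\[
R_n=R_n(f)=\inf_\lambda\MISE\Big(\sum_k\lambda_k\hat f_k\Big),
\]
where $\lambda$ runs over all deterministic, finitely supported probability vectors. The best weights depend on $f$. For $p\in(0,1)$ we always write $q=1-p$, and we set
\[
F_p(k)=p\beta_k+qv_k/n,\qquad \phi(p)=\min_{k\ge0}F_p(k).
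\]
The minimum exists because $v_k\to\infty$. The function $\phi$ is concave, with values in $[0,A]$.

\begin{lem}\label{oracle}
(i) Let $p\le p'$, and let $\K\subset\K'$ be initial segments of $\{0,1,\dots\}$. The smallest minimizer of $F_p$ on $\K$ is at most the smallest minimizer of $F_{p'}$ on $\K'$.

(ii) $R_n=2\int_0^1\phi(p)\,dp$, and $\sup\phi\le R_n$.
\end{lem}

The identity in (ii) is a form of the mixture representation of the quadratic score \cite{Schervish}. It is closely related to the isotonic description of the optimal weights in \cite{BD,CKT}.

\begin{proof}
(i) Call the two minimizers $k$ and $k'$. If $k'<k$, then $F_p(k')>F_p(k)$, that is, $p(\beta_{k'}-\beta_k)>q(v_k-v_{k'})/n$. This remains true when $p$ increases to $p'$, which contradicts the definition of $k'$.

(ii) Let $\kappa$ be the quantile function of $\lambda$. The maximum and the minimum of two independent uniform variables have densities $2p$ and $2q$. By \eqref{gram}, the MISE of $\sum\lambda_k\hat f_k$ is therefore $2\int F_p(\kappa(p))\,dp\ge2\int\phi$. Conversely, for $\epsilon<1/2$ let $\kappa(p)$ be the smallest minimizer of $F_{p\wedge(1-\epsilon)}$. It is nondecreasing by (i). As $F_p\le2F_{1-\epsilon}$ for $p>1-\epsilon$, the corresponding MISE is at most $2\int\phi+4A\epsilon$. Finally, a nonnegative concave function on $(0,1)$ is at most twice its integral.
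\end{proof}

\section{Bagging over resample sizes}\label{sec:bag}

For a sample $Y_1,\dots,Y_m$ with $m\ge2$, the least squares cross-validation criterion is
\[
\CV(k)=\Big\|\frac1m\sum_{i}K_k(Y_i,\cdot)\Big\|^2-\frac2{m(m-1)}\sum_{i\ne j}K_k(Y_i,Y_j).
\]
Let $Z_k=m^{-1}\sum_i\psi_k(Y_i)$ and $V_k=m^{-1}\sum_i\|\psi_k(Y_i)\|^2$. Substituting $K_k(y,y')=\langle f_k+\psi_k(y),f_k+\psi_k(y')\rangle$ gives
\begin{equation}\label{cv}
\CV(k)+\|f\|^2=\beta_k-2\langle f,Z_k\rangle-\frac{m+1}{m-1}\|Z_k\|^2+\frac2{m-1}V_k .
\end{equation}
Now let the $Y_i$ be drawn from $\mathcal L$ with replacement, and let $N_i$ be the number of times $X_i$ is drawn. Expectations are taken over both the data and the resampling. Since $\E\sum N_i^2=m+m(m-1)/n$,
\begin{equation}\label{Zmean}
\E\|Z_k\|^2=\Big(\frac1m+\frac{m-1}{mn}\Big)v_k ,
\end{equation}
and \eqref{cv} yields
\begin{equation}\label{cvmean}
m\{\E\,\CV(k)+\|f\|^2\}=m\beta_k+\Big(1-\frac{m+1}n\Big)v_k .
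\end{equation}

The term $(m+1)/n$ comes from the ties. At $m=n$, the size used in \cite{BC}, it removes the whole variance penalty. At $m\approx pn$ the right side of \eqref{cvmean} is close to $nF_p(k)$, the very function that is minimized and then integrated in Lemma \ref{oracle}.

Here is the idea in informal terms. A component of $f$ with squared norm $\beta$, estimated with variance $\sigma^2$, is retained when $p\beta>q\sigma^2$. If $p$ is uniform, this happens for a proportion $\beta/(\beta+\sigma^2)$ of the resamples, and that proportion is the optimal shrinkage factor. This leads to the procedure of Figure \ref{algo}.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
For $b=1,\dots,B$, put $p_b=(b-1/2)/B$ and $m_b=\lceil np_b\rceil$, and independently:
\begin{enumerate}
\item draw $m_b$ points from $\mathcal L$ with replacement, giving $\mathcal L_b^*$;
\item compute on $\mathcal L_b^*$ the projection estimators $\hat f^*_{b,k}$ and the criterion $\CV_b$;
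\item let $\hat k_b$ minimize $\CV_b$ over $\K_b=\{k:D_k\le m_b\}$.
\end{enumerate}
\textbf{Output:}
\[
\bag=\frac1B\sum_{b=1}^B\hat f^*_{b,\hat k_b}.
\]
\end{minipage}}
\end{center}
\caption{Bagging over evenly spaced resample sizes.}\label{algo}
\end{figure}

\subsection{An oracle inequality for the bagged estimator}

\begin{theo}\label{main}
Assume (H). For all $2\le B\le n/4$,
\begin{equation}\label{mainineq}
\MISE(\bag)\le R_n+C\Big\{\frac{(nR_n)^{1/3}}n+R_n^2+\Big(\frac{R_n}B+\frac1n\Big)\log B\Big\},
\end{equation}
where $C$ depends only on $A$.
\end{theo}

The proof involves three centered processes. With $Z_{b,k}=\hat f^*_{b,k}-f_k$, they are
\begin{gather*}
L_b(k)=\langle f,Z_{b,k}\rangle,\qquad
W_{bc}(k)=\langle Z_{b,k},Z_{c,k}\rangle-\E\langle Z_{b,k},Z_{c,k}\rangle,\\
\xi_b(k)=m_b\{\CV_b(k)-\E\,\CV_b(k)\}.
\end{gather*}
The next lemma, proved in the appendix, controls them at random indices.

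\begin{lem}\label{noise}
Assume (H). Let the resamples have any sizes $2\le m_b\le n$ and be drawn independently, either all with or all without replacement. Let $j$ be a deterministic index and $\kappa$ an arbitrary random index, both in $\K_b$. Then
\begin{align}
\E|L_b(\kappa)-L_b(j)|&\le C\big\{\E|\beta_\kappa-\beta_j|/m_b\big\}^{1/2},\label{NL}\\
\E|\xi_b(\kappa)-\xi_b(j)|&\le C\big\{\E(m_b|\beta_\kappa-\beta_j|+|v_\kappa-v_j|)\big\}^{1/2}.\label{NX}
\end{align}
If $j$ and $\kappa$ also lie in $\K_c$, where $c=b$ is allowed, then
\begin{equation}\label{NW}
\E|W_{bc}(\kappa)-W_{bc}(j)|\le C\big\{\E(|\beta_\kappa-\beta_j|+|v_\kappa-v_j|)/(m_bm_c)\big\}^{1/2}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
Write $R=R_n$ and $F_b=F_{p_b}$. Note that $2\le np_b\le m_b\le\min(2np_b,n)$. Let $k_b$ be the smallest minimizer of $F_b$ on $\K_b$. By Lemma \ref{oracle}, $k_1\le\dots\le k_B$. Define
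\begin{gather*}
\tau_p(k,l)=np|\beta_k-\beta_l|+|v_k-v_l|,\qquad
T_b=\tau_{p_b}(\hat k_b,k_b),\qquad \rho_b=\E T_b,\\
g_b=\E F_b(\hat k_b)-F_b(k_b),\qquad e_b=F_b(k_b)-\phi(p_b).
\end{gather*}
Thus $\E F_b(\hat k_b)=\phi(p_b)+e_b+g_b$. We shall use the elementary bounds
\begin{equation}\label{sums}
\frac1B\sum_b\frac1{\sqrt{p_bq_b}}\le\pi,\qquad
\frac1B\sum_b\frac1{p_bq_b}\le C\log B,\qquad \frac1{Bp_bq_b}\le4 .
\end{equation}
Step (1) reduces the MISE to $e_b$, $g_b$ and $\rho_b$. Steps (2) and (3) bound $e_b$ and $g_b$. Steps (4) and (5) bound $\rho_b$ on average over $b$.

\medskip\noindent\textbf{(1) Expansion of the MISE.}
Let $b\le c$, $k=\hat k_b$ and $l=\hat k_c$. By nesting,
\begin{multline}\label{expand}
\langle\hat f^*_{b,k}-f,\hat f^*_{c,l}-f\rangle
=\beta_{k\vee l}+\langle Z_{b,k\wedge l},Z_{c,k\wedge l}\rangle\\
-\{L_c(l)-L_c(k\wedge l)\}-\{L_b(k)-L_b(k\wedge l)\}.
\end{multline}
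For deterministic $j$, the mean of $\langle Z_{b,j},Z_{c,j}\rangle$ is $v_j/n$ if $b\ne c$. By \eqref{Zmean} it is at most $v_j/n+v_j/m_b$ if $b=c$. We claim that $W_{bc}(k\wedge l)$ and the two braces in \eqref{expand} each have an expectation bounded in absolute value by
\begin{equation}\label{cross}
\frac Cn\Big(\frac{\rho_b+\rho_c}{p_bp_c}\Big)^{1/2}.
\end{equation}
We use that $|t_{k\wedge l}-t_{k_b\wedge k_c}|\le|t_k-t_{k_b}|+|t_l-t_{k_c}|$ for every monotone sequence $t$, and that $k_b\wedge k_c=k_b$.

\begin{itemize}
\item \emph{The term $W_{bc}(k\wedge l)$.} Subtract the centered variable $W_{bc}(k_b)$ and apply \eqref{NW}. Since $np_b\ge1$, the expectation inside the root is at most $\rho_b+\rho_c$.

\item \emph{The first brace.} Subtract the centered variable $L_c(k_c)-L_c(k_b)$ and apply \eqref{NL} twice. Both $\E|\beta_l-\beta_{k_c}|$ and $\E|\beta_{k\wedge l}-\beta_{k_b}|$ are at most $(\rho_b+\rho_c)/(np_b)$.

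\item \emph{The second brace.} It vanishes unless $l<k$. Let $j=k_c\wedge\max\K_b$. On the event $l<k$,
\begin{equation}\label{near}
np_c|\beta_l-\beta_j|\le T_c,\qquad np_c|\beta_k-\beta_j|\le T_b+T_c .
\end{equation}
Indeed, either $j=k_c$ or $l<j<k_c$, which gives the first bound. If $k\le j$, then $l<k\le j$ and the second bound follows from the first. If $k>j$, then $j=k_c$, and $F_c(k)\ge F_c(k_c)$ gives
\[
np_c(\beta_j-\beta_k)\le v_k-v_{k_c}\le v_k-v_{k_b}\le T_b .
\]
Now apply \eqref{NL} to the two random indices that equal $k$ and $l$ on the event $l<k$, and $j$ otherwise. By \eqref{near} we obtain \eqref{cross}.
\end{itemize}

In \eqref{expand}, bound $\beta_{k\vee l}$ by $\beta_{\hat k_c}$ and $v_{k\wedge l}$ by $v_{\hat k_b}$, and sum over all ordered pairs of resamples. A given $b$ is the larger index in $2b-1=2Bp_b$ pairs and the smaller index in $2Bq_b$ pairs. Also $v_j/m_b\le F_b(j)/(p_bq_b)$. Hence
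\[
\MISE(\bag)\le\frac2B\sum_b\E F_b(\hat k_b)
+\frac1{B^2}\sum_b\frac{\E F_b(\hat k_b)}{p_bq_b}
+\frac C{nB}\sum_b\sqrt{\rho_b/p_b}.
\]
The concave function $\phi$ has total variation at most $2\sup\phi\le2R$, so $\frac2B\sum_b\phi(p_b)\le R+4R/B$. With \eqref{sums} this gives
\begin{equation}\label{reduce}
\MISE(\bag)\le R+\frac{CR\log B}B+\frac CB\sum_b\Big(e_b+g_b+\frac1n\sqrt{\rho_b/p_b}\Big).
\end{equation}

\medskip\noindent\textbf{(2) The cost of the restriction to $\K_b$.}
Put $\varepsilon=AR+2A^2/n$. Suppose that an unrestricted minimizer $k$ of $F_p$ has $D_k>np$. Then \eqref{size} gives $R\ge\phi(p)\ge q(p/A-2A/n)$, so $pq\le\varepsilon$. Therefore
\begin{equation}\label{ezero}
e_b=0\quad\text{unless}\quad p_bq_b\le\varepsilon ,
\end{equation}
which leaves at most $8B\varepsilon$ values of $b$. For each of these, $e_b\le C\varepsilon$. If $p_b\le1/2$ or $\varepsilon\ge1/4$, this follows from $e_b\le F_b(0)\le A(p_b+1/n)$. Otherwise a minimizer $k$ of $F_{1/2}$ has $D_k\le n/2$. It then belongs to $\K_b$, and $e_b\le F_b(k)\le2\phi(1/2)\le2R$. Consequently
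\begin{equation}\label{ebound}
\frac1B\sum_be_b\le C(R^2+n^{-2}).
\end{equation}

\medskip\noindent\textbf{(3) The error of cross-validation.}
By \eqref{cvmean} and \eqref{size}, $m_b\{\E\,\CV_b(k)+\|f\|^2\}$ differs from $nF_b(k)$ by at most $C$ on $\K_b$. Since $\CV_b(\hat k_b)\le\CV_b(k_b)$,
\[
n\{F_b(\hat k_b)-F_b(k_b)\}\le\xi_b(k_b)-\xi_b(\hat k_b)+C .
\]
By \eqref{NX},
\begin{equation}\label{gbound}
ng_b\le C(\sqrt{\rho_b}+1).
\end{equation}

\medskip\noindent\textbf{(4) Near minimizers of $F_p$.}
For $x,y>0$ let $\Phi(x,y)=\min_k(x\beta_k+yv_k/n)$. For $0<\delta\le1/2$ let
\[
\Phi^\pm=\Phi\big(p(1\pm\delta),q(1\mp\delta)\big),\qquad
\Gamma_\delta(p)=2\phi(p)-\Phi^+-\Phi^- .
\]
We claim that if $k^\circ$ is an unrestricted minimizer of $F_p$, then for every $k$
\begin{equation}\label{margin}
\delta q\,\tau_p(k,k^\circ)\le n\{F_p(k)-\phi(p)+\Gamma_\delta(p)\}.
\end{equation}
Let $F^\pm(k)=p(1\pm\delta)\beta_k+q(1\mp\delta)v_k/n$. Then $F^+(k)\ge\Phi^+$ and $F^+(k^\circ)=2\phi(p)-F^-(k^\circ)\le2\phi(p)-\Phi^-$. For $k\ge k^\circ$ it follows that
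\[
-\Gamma_\delta(p)\le F^+(k)-F^+(k^\circ)
=F_p(k)-\phi(p)-\delta\big(p|\beta_k-\beta_{k^\circ}|+q|v_k-v_{k^\circ}|/n\big),
\]
which implies \eqref{margin}. For $k<k^\circ$, exchange $F^+$ and $F^-$.

Apply \eqref{margin} to $\hat k_b$ and to $k_b$. The triangle inequality and \eqref{gbound} give
\begin{equation}\label{quad}
\delta q_b\rho_b\le C\sqrt{\rho_b}+M,\qquad M=C+2ne_b+2n\Gamma_\delta(p_b).
\end{equation}
Hence $\sqrt{\rho_b}\le C/(\delta q_b)+\{M/(\delta q_b)\}^{1/2}$, and so
\begin{equation}\label{rhobound}
\sqrt{\rho_b/p_b}\le\frac C{\delta p_bq_b}+2ne_b+2n\Gamma_\delta(p_b).
\end{equation}

\medskip\noindent\textbf{(5) Averaging over the sizes.}
For a given $p$ the function $F_p$ may be flat near its minimum, but concavity prevents this for most $p$. Let $\nu=-\phi''$, a nonnegative measure on $(0,1)$. Then
\[
\phi(p)=q\phi(0+)+p\phi(1-)+\int\min\{p(1-s),qs\}\,\nu(ds).
\]
Integrating in $p$ shows that $\int s(1-s)\,\nu(ds)\le R$. By homogeneity, the same formula holds for $\Phi(x,y)$ with $(x,y)$ in place of $(p,q)$. Since $2\min(a,a')=a+a'-|a-a'|$, we obtain
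\[
\Gamma_\delta(p)=\int\big(\delta\{p(1-s)+qs\}-|p-s|\big)_+\,\nu(ds).
\]
Fix $\eta>0$ and take $\delta=\delta_b=\min\{1/2,\eta/\sqrt{p_bq_b}\}$ at $p=p_b$. Because $p-s=p(1-s)-qs$, the integrand vanishes unless $p(1-s)/(qs)\in(1/3,3)$. In that case $p/s$ and $q/(1-s)$ both lie in $(1/3,3)$, and therefore
\[
\delta_b\{p_b(1-s)+q_bs\}\le H(s):=\min\big\{3s(1-s),\,18\eta\sqrt{s(1-s)}\big\}.
\]
For each $s$ the integrand is thus at most $H(s)$, and it is nonzero for at most $2BH(s)+1$ values of $b$. Hence
\[
\frac1B\sum_b\Gamma_{\delta_b}(p_b)\le\int(2H^2+H/B)\,d\nu\le C(\eta^2+1/B)R .
\]
By \eqref{sums}, $B^{-1}\sum_b(\delta_bp_bq_b)^{-1}\le C(\log B+1/\eta)$. Insert these two bounds and \eqref{ebound} in \eqref{rhobound}:
\[
\frac1B\sum_b\sqrt{\rho_b/p_b}\le C\big(\log B+1/\eta+\eta^2nR+nR/B+nR^2\big).
\]
Choose $\eta=(nR)^{-1/3}$, or let $\eta\to\infty$ if $R=0$. Together with \eqref{reduce}, \eqref{ebound} and \eqref{gbound}, this proves \eqref{mainineq}.
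\end{proof}

\section{Quality of the bagged estimator}\label{sec:quality}

\subsection{Comparison with the oracles}

In this subsection $2\le B\le n/4$. The first consequence requires no smoothness.

\begin{cor}\label{asym}
Assume (H), and suppose that $f$ belongs to the closure of $\bigcup_kS_k$ but to no $S_k$. For fixed $B$,
\[
\limsup_{n\to\infty}\frac{\MISE(\bag)}{R_n}\le1+\frac{C\log B}B .
\]
If $B\to\infty$ with $\log B=o(nR_n)$, the upper limit is at most $1$.
\end{cor}

\begin{proof}
We have $\beta_k>0$ and $\beta_k\to0$. Thus $R_n\to0$ and $2nR_n\ge\min_k(n\beta_k+v_k)\to\infty$. Apply Theorem \ref{main}.
\end{proof}

With the Fourier kernel, bagging chooses the shape of the kernel as well as its bandwidth. Let $R_n^{\rm ker}$ be the infimum of the MISE over all bandwidths and all kernels in $L^2(\R^d)$ whose Fourier transform is a nonincreasing function of $|\omega|$ with values in $[0,1]$. The Gaussian kernel is one of them. Let $\varphi$ be the Fourier transform of $f$, and let $\Sigma(\alpha,Q)$ be the class of densities on $\R$ with $\int|\omega|^{2\alpha}|\varphi|^2\le Q$.

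\begin{cor}\label{kernel}
Use the Fourier kernel family.

(i) If $f\le A$, then \eqref{mainineq} holds with $R_n^{\rm ker}$ in place of $R_n$. If moreover $|\varphi|$ is a nonincreasing function of $|\omega|$, then $R_n^{\rm ker}$ is the smallest MISE over all kernels in $L^2(\R^d)$.

(ii) Let $d=1$ and $B\to\infty$. For all $\alpha>1/2$ and $Q>0$,
\[
\sup_{f\in\Sigma(\alpha,Q)}\MISE(\bag)=(1+o(1))\inf_{\tilde f}\sup_{f\in\Sigma(\alpha,Q)}\MISE(\tilde f),
\]
where the infimum is over all estimators.
\end{cor}

\begin{proof}
(i) Let $w$ be the Fourier transform of a rescaled kernel of the above type, and let $G_p=\{w>1-p\}$. The MISE of the kernel estimator is
\[
\int(1-w)^2|\varphi|^2+\frac1n\int w^2(1-|\varphi|^2)
=2\int_0^1\Big\{p\int_{G_p^c}|\varphi|^2+\frac qn\int_{G_p}(1-|\varphi|^2)\Big\}dp .
\]
Each $G_p$ is a centered ball of finite volume. Enlarging it to the next $E_k$ turns the brace into $F_p(k)$ and increases it by at most $q/n$. Hence $R_n\le R_n^{\rm ker}+1/n$, and Theorem \ref{main} gives the first claim. Over all kernels, the MISE is minimized by $w=n|\varphi|^2/\{1+(n-1)|\varphi|^2\}$ \cite{WL}. This is an increasing function of $|\varphi|$, which gives the second claim.

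(ii) We use the following known result \cite{Golubev,Schipper,Rigollet}. For $\alpha>1/2$, the minimax MISE over $\Sigma(\alpha,Q)$ is asymptotic to Pinsker's constant times $n^{-2\alpha/(2\alpha+1)}$, and it is attained up to a factor $1+o(1)$ by the kernel estimator with $w(\omega)=(1-|h_n\omega|^\alpha)_+$, for a suitable deterministic $h_n$. This $w$ is of the type considered in (i). Since $\|f\|_\infty\le\int|\varphi|$ is bounded over $\Sigma(\alpha,Q)$, part (i) applies uniformly, and its remainder is $o(n^{-2\alpha/(2\alpha+1)})$.
\end{proof}

\subsection{Optimality of the remainder}

Consider the trigonometric family, and let $\mathcal F_n(N)$ be the set of densities $f\le2$ on $[0,1]$ with $nR_n(f)\le N$. Define the regret of an estimator by
\[
\mathcal R_{n,N}(\tilde f)=\sup_{f\in\mathcal F_n(N)}n\{\MISE(\tilde f)-R_n(f)\}.
\]

\begin{theo}\label{lower}
There are absolute constants $c_0,C_0>0$ such that, for every integer $N\ge2$ and with $B=N$,
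\[
c_0N^{1/3}\le\liminf_{n\to\infty}\inf_{\tilde f}\mathcal R_{n,N}(\tilde f)
\le\limsup_{n\to\infty}\mathcal R_{n,N}(\bag)\le C_0N^{1/3}.
\]
The infimum is over all estimators, randomized or not.
\end{theo}

\begin{proof}
The upper bound follows from Theorem \ref{main}. The lower bound takes two steps. By Jensen's inequality we may ignore randomized $\tilde f$.

\medskip\noindent\textbf{(1) Reduction to a Gaussian model.}
Let $J=\lfloor(N/2)^{1/3}\rfloor$. Let $u_1,\dots,u_{2J^3}$ be the first nonconstant elements of the orthonormal trigonometric basis, and split their indices into $J$ consecutive blocks of length $\ell=2J^2$. For fixed $\vartheta\in\R^{2J^3}$ and large $n$, the function $f_\vartheta=1+n^{-1/2}\sum\vartheta_ju_j$ is a density bounded by $2$.

Call $w\in[0,1]^{2J^3}$ admissible if it is nonincreasing and constant on blocks. Multiplying the empirical coefficients by such a $w$ gives a convex combination of the $\hat f_k$. The variances of the sine and cosine basis elements of one frequency add up to at most $2$. Therefore
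\[
nR_n(f_\vartheta)\le r(\vartheta,w):=\sum_j\{(1-w_j)^2\vartheta_j^2+w_j^2\}.
\]
Taking $w\equiv1$ shows that $f_\vartheta\in\mathcal F_n(N)$.

Suppose that $\mathcal R_{n,N}(\tilde f_n)\le z$ along a subsequence, and put $U_n=\sqrt n(\langle\tilde f_n,u_j\rangle)_j$. By Bessel's inequality, $\E_\vartheta|U_n-\vartheta|^2\le r(\vartheta,w)+z$ for large $n$. In particular $U_n$ is tight under $\vartheta=0$. The parametric model is differentiable in quadratic mean at the uniform density, with identity information matrix. By Prohorov's theorem and Le Cam's third lemma, $U_n$ converges in law under every $\vartheta$ along a further subsequence. By \cite[Theorem 7.10]{vdV}, the limits are the laws of a randomized statistic $U$ of one observation $Y\sim\mathcal N(\vartheta,I)$. Fatou's lemma gives
\begin{equation}\label{gauss}
\E_\vartheta|U-\vartheta|^2\le r(\vartheta,w)+z\qquad\text{for all $\vartheta$ and all admissible $w$.}
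\end{equation}

\medskip\noindent\textbf{(2) A Bayes bound.}
Draw independent fair bits $\epsilon_1,\dots,\epsilon_J$ and put $s_i=2-(2i-\epsilon_i)/(2J)\in[1,2]$. Given the bits, draw the coordinates of $\vartheta$ independently, with law $\mathcal N(0,s_i)$ in block $i$. The weights equal to $w^{(i)}=s_i/(1+s_i)$ on block $i$ are admissible, and $\E\,r(\vartheta,w)=\E\sum_jw_j$. Given $Y$ and the bits, $\vartheta_j$ has mean $w_jY_j$ and variance $w_j$. Integrating \eqref{gauss} thus gives
\[
z\ge\sum_{i=1}^J\E|U^{(i)}-w^{(i)}Y^{(i)}|^2,
\]
where $U^{(i)}$ and $Y^{(i)}$ are the restrictions to block $i$.

Let $h_0,h_1$ be the densities of $Y^{(i)}$ given $\epsilon_i=0,1$. The two values of $w^{(i)}$ differ by at least $1/(18J)$. Conditioning on the other blocks and on the randomization, we see that the $i$-th term is at least
\[
\frac1{4(18J)^2}\int|y|^2\min(h_0,h_1)\,dy .
\]
The two Gaussian laws have coordinate variances in $[2,3]$, with ratio at most $1+1/(4J)$. The Kullback--Leibler divergence of $h_1$ from $h_0$ is at most $\ell/(64J^2)=1/32$, so their total variation distance is at most $1/8$. By the Paley--Zygmund inequality, $h_0$ gives mass at least $\Prob(\chi^2_\ell\ge\ell/4)\ge9/32$ to $\{|y|^2\ge J^2\}$. The integral is therefore at least $5J^2/32$. Each of the $J$ terms exceeds a positive absolute constant, and $z\ge c_0N^{1/3}$.
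\end{proof}

\subsection{Effect of the resample sizes on the MISE}

We now measure the gain over the best single estimator, and examine the roles of the spread of sizes and of the ties. Run the procedure of Figure \ref{algo} with arbitrary sizes $m_b\le n$, drawing either all resamples with replacement or all without, and call the result $\tilde f_n$. In this subsection put
\[
p_b=\frac{m_b}n\quad\text{with replacement},\qquad
p_b=\frac{m_b}{n+m_b}\quad\text{without replacement}.
\]

\begin{theo}\label{other}
Use the Fourier kernel family. Let $f$ be bounded, with $\beta_k\sim c_fk^{-a}$ for some $a,c_f>0$, and put $\theta=1/(a+1)$.

(i) As $n\to\infty$,
\[
\frac{R_n}{\min_k\MISE(\hat f_k)}\to\frac{\pi\theta(1-\theta)}{\sin\pi\theta}<1 .
\]

(ii) Suppose that $B\to\infty$, that the $p_b$ stay in a fixed compact subset of $(0,1)$, and that their empirical distribution converges weakly to a law with distribution function $\Lambda$. Then
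\[
\frac{\MISE(\tilde f_n)}{R_n}\to1+\frac{\sin\pi\theta}\pi\int_0^1\frac{\{\Lambda(p)-p\}^2}{p^{2-\theta}(1-p)^{1+\theta}}\,dp .
\]
If $\Lambda$ is a point mass, then $\lim\MISE(\tilde f_n)/\min_k\MISE(\hat f_k)\ge1$.
\end{theo}

\begin{proof}
Constants may now depend on $f$ and on the compact set.

(i) Let $k_*=(ac_fn)^\theta$. Since $v_k=k+O(1)$,
\[
\frac n{k_*}\Big(x\beta_k+\frac{yv_k}n\Big)=\frac{xu^{-a}}a+yu+o(1),\qquad u=\frac k{k_*},
\]
uniformly for $x,y,u$ in compact subsets of $(0,\infty)$. Monotonicity of $\beta_k$ and $v_k$ excludes minimizers with very small or very large $u$. Hence, locally uniformly in $(x,y)$, the minimizers satisfy $k/k_*\to(x/y)^\theta$, and
\begin{equation}\label{Philim}
n\Phi(x,y)/k_*\to x^\theta y^{1-\theta}/(1-\theta).
\end{equation}
We have $\min_k\MISE(\hat f_k)=\Phi(1,1)\ge\sup\phi$. Lemma \ref{oracle} and dominated convergence give $nR_n/k_*\to\pi\theta/\sin\pi\theta$, and the limit in (i) follows. It equals $2\int p^\theta q^{1-\theta}dp$, which is less than $1$ by H\"older's inequality.

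(ii) Without replacement we have $\E\|Z_k\|^2=v_k/m$, and the right side of \eqref{cvmean} becomes $m\beta_k+v_k=(n+m)F_p(k)$. Under both schemes $np_b\le m_b\le2np_b$. Thus \eqref{ezero}, \eqref{gbound} and \eqref{quad} hold with the same proofs and notation. As $R_n\to0$, all $e_b$ vanish for large $n$. By \eqref{Philim}, $n\Gamma_\delta(p_b)\le\{C\delta^2+o(1)\}k_*$ for each fixed $\delta$. Then \eqref{quad} gives $\rho_b\le\{C\delta+o(1)\}k_*$ uniformly in $b$, so $\max_b\rho_b=o(k_*)$. By nesting and \eqref{NW},
\begin{align*}
\E\|\hat f^*_{b,\hat k_b}-\hat f^*_{b,k_b}\|^2
&\le2\E|\beta_{\hat k_b}-\beta_{k_b}|+2\E\big|\|Z_{b,\hat k_b}\|^2-\|Z_{b,k_b}\|^2\big|\\
&\le C(\rho_b+\sqrt{\rho_b})/n=o(k_*/n).
\end{align*}
We may therefore replace each $\hat k_b$ by $k_b=k_*\{(p_b/q_b)^\theta+o(1)\}$. The resulting estimator has MISE
\[
\frac1{B^2}\sum_{b,c}\big(\beta_{k_b\vee k_c}+v_{k_b\wedge k_c}/n\big)+O\Big(\frac{k_*}{nB}\Big).
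\]
Let $G$ be the distribution function of $u=(p/q)^\theta$ when $p$ has law $\Lambda$. Then
\begin{align*}
\frac n{k_*}\MISE(\tilde f_n)&\to\iint\Big\{\frac{(u\vee u')^{-a}}a+u\wedge u'\Big\}dG(u)\,dG(u')\\
&=\int_0^\infty\big\{G(u)^2u^{-a-1}+(1-G(u))^2\big\}du .
\end{align*}
For a point mass this is $u^{-a}/a+u\ge1/(1-\theta)$, which proves the last assertion. In general, substitute $u=(p/q)^\theta$. Then $u^{-a-1}=q/p$ and $du=\theta p^{\theta-1}q^{-\theta-1}dp$, and the integrand becomes $q+\{\Lambda(p)-p\}^2/p$. Since $\int q\,du=\pi\theta/\sin\pi\theta$, the formula follows.
\end{proof}

Under these assumptions, bagging with a single size gains nothing to first order over the best single estimator. Without replacement one has $\Lambda(p)=1$ for $p\ge1/2$, so the limit in (ii) stays away from $1$ however the sizes are spread.

The uniform, triangular and $\chi^2_{10}$ targets of \cite{BC} have $a=1$, $3$ and $9$. By (i) and Corollary \ref{asym}, the MISE of $\bag$ with $B\to\infty$ and $B\le n/4$ is asymptotically at most $0.79$, $0.84$ and $0.92$ times that of the Fourier kernel estimator with the ideal bandwidth.

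\section{Conclusions}\label{sec:concl}

For bounded densities and nested projection estimators satisfying (H), the question raised in \cite{BC} has a positive answer. With evenly spaced resample sizes, bagging obtains all the improvement that fixed convex weights can offer, up to the remainder of Theorem \ref{main}. The mechanism differs from stabilization: each resample size sets an exchange rate between bias and variance, and because of the ties, uniform sizes give the optimal mixture of these rates.

The proof uses both orthogonal projection and nesting. It does not cover, as base estimators, histograms with arbitrary bin widths, the classical frequency polygon or nonnegative kernels, although Corollary \ref{kernel} competes with the Gaussian kernel at its best bandwidth. The constants are not optimized, and we have not studied small samples numerically. It would be interesting to know whether the same choice of sizes works for nested regression models and for pruned trees.

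\appendix
\section{Proof of Lemma \ref{noise}}

We write $|U|_4=(\E U^4)^{1/4}$.

\medskip\noindent\textbf{(1) From fixed to random indices.}
This step is the ordered process argument of \cite{Kneip,CG}. Let $\zeta$ be a process on a finite interval of integers with $|\zeta_k-\zeta_l|_4\le|t_k-t_l|^{1/2}$, where $t$ is monotone. We show that for deterministic $j$ and any random $\kappa$,
\begin{equation}\label{ordered}
\E|\zeta_\kappa-\zeta_j|\le C(\E|t_\kappa-t_j|)^{1/2}.
\end{equation}
Under this moment condition, the maximal inequality \cite[Theorem 12.2]{Bill}, applied on each side of $j$, gives
\[
\Prob\Big(\max_{|t_k-t_j|\le r}|\zeta_k-\zeta_j|>y\Big)\le Cr^2/y^4 .
\]
Let $h,x>0$. Summing this bound with $r=2^ix/h$ and $y=2^{i-1}x$ over $i\ge0$, we get
\[
\Prob\Big(\max_k\{|\zeta_k-\zeta_j|-h|t_k-t_j|\}>x\Big)\le C/(hx)^2 .
\]
The maximum thus has expectation at most $C/h$, so $\E|\zeta_\kappa-\zeta_j|\le h\E|t_\kappa-t_j|+C/h$. Optimizing over $h$ proves \eqref{ordered}.

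Write $m=m_b$ and $m'=m_c$, taking $c=b$ when treating $L_b$ and $\xi_b$. Fix $l<k$ with $D_k\le m\wedge m'$. Put $\beta=\beta_l-\beta_k$, $v=v_k-v_l$ and $D=\beta+v$, and let $\Delta$ denote an increment from $l$ to $k$. It suffices to prove
\begin{equation}\label{incr}
|\Delta L_b|_4\le C\sqrt{\beta/m},\qquad
|\Delta W_{bc}|_4\le C\sqrt{D/(mm')},\qquad
|\Delta V-v|_4\le C\sqrt D,
\end{equation}
where $V$ is computed on resample $b$. Indeed, \eqref{cv} and \eqref{incr} give $|\Delta\xi_b|_4\le C\sqrt{m\beta+v}$. The lemma then follows from \eqref{ordered}, with $t_k$ a multiple of $-\beta_k$, of $v_k-m\beta_k$ or of $v_k-\beta_k$.

\medskip\noindent\textbf{(2) Linear terms.}
Let $y_i=\psi_k(X_i)-\psi_l(X_i)$. These vectors are independent and centered, with $\E\|y_i\|^2=v$. Since $D=\E(K_k-K_l)(X_1,X_1)$, condition (H) gives
\begin{equation}\label{basic}
D\le A(m\wedge m'),\qquad \|y_i\|^2\le CD,\qquad \E\langle g,y_i\rangle^2\le A\|g\|^2\quad(g\in L^2(\mu)).
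\end{equation}
The last bound holds because its left side is the variance of $\{(\Pi_k-\Pi_l)g\}(X_i)$. It follows that $\E\langle g,y_i\rangle^4\le Cm\|g\|^4$.

Let $N_i$ and $N_i'$ be the multiplicities in resamples $b$ and $c$. They are independent of the data. Put $\Omega=\sum N_i^4$ and $\Omega'=\sum (N_i')^4$. At most $m$ of the $N_i$ are nonzero, and $\E N_i^8\le Cm/n$ because the $r$-th factorial moment of $N_i$ is at most $(m/n)^r$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum N_i^2\Big)^2\le m\Omega,\qquad \E\Omega^2\le Cm^2,\qquad \E\,\Omega\Omega'\le Cmm'.
\]
For $I\subset\{1,\dots,n\}$ let $P_I=\sum_{i\in I}N_iy_i$ and $P_I'=\sum_{i\in I}N_i'y_i$. Write $\E_N$ for expectation given the multiplicities. Expanding fourth powers gives
\begin{equation}\label{fourth}
\E_N\langle g,P_I\rangle^4\le Cm\Omega\|g\|^4,\qquad \E_N\|P'_I\|^4\le CD^2m'\Omega'.
\end{equation}
Taking $g=f_k-f_l$ and $I=\{1,\dots,n\}$ proves the first bound in \eqref{incr}.

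Next, $\Delta V-v=m^{-1}\sum N_i(\|y_i\|^2-v)$. Hence $|\Delta V-v|_4\le CD/\sqrt m\le C\sqrt D$, which is the third bound.

\medskip\noindent\textbf{(3) Quadratic terms.}
By nesting, $mm'\Delta W_{bc}=U_1+U_2+vU_3$, where
\begin{gather*}
U_1=\sum_{i\ne j}N_iN_j'\langle y_i,y_j\rangle,\qquad
U_2=\sum_iN_iN_i'(\|y_i\|^2-v),\\
U_3=\sum_iN_iN_i'-\E\sum_iN_iN_i'.
\end{gather*}
We show that each of the three terms has norm at most $C\sqrt{Dmm'}$.

\begin{itemize}
\item $U_1$ is the average of $4\langle P_I,P'_{I^c}\rangle$ over all subsets $I$. Given the multiplicities, the two factors are independent. By \eqref{fourth}, $\E U_1^4\le CD^2mm'\,\E\,\Omega\Omega'\le C(Dmm')^2$.

\item We have $\E U_2^4\le CD^4\,\E(\sum N_i^2(N_i')^2)^2\le CD^4\,\E\,\Omega\Omega'\le CD^4mm'$. This is at most $C(Dmm')^2$, because $D^2\le A^2mm'$.

\item Since $v\le\sqrt{ADm}$, it remains to show that $|U_3|_4\le C\sqrt{m'}$. Without replacement, $U_3$ vanishes if $b=c$. Otherwise it is a centered hypergeometric variable with $m'$ draws, and Hoeffding's inequality gives the bound.

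With replacement, associate with each draw its indicator vector in $\R^n$ minus $(1/n,\dots,1/n)$. These vectors $\chi$ are independent and centered, with $|\chi|\le1$ and $\E\langle g,\chi\rangle^2\le|g|^2/n$. A sum $P$ of at most $n$ of them satisfies $\E\langle g,P\rangle^4\le4|g|^4$. A sum $P'$ of at most $m'$ of them satisfies $\E|P'|^4\le3(m')^2$. For independent sums, $\E\langle P,P'\rangle^4\le12(m')^2$. If $b\ne c$, then $U_3$ is such a scalar product. If $b=c$, then $U_3=\sum_{s\ne t}\langle\chi_s,\chi_t\rangle$ is four times an average of such products, by the splitting used for $U_1$.
\end{itemize}
This proves the second bound in \eqref{incr}, and the lemma. \qed

\end{document}
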